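\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[tbtags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[noend]{algorithm2e}
\usepackage[numbers, compress]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}
\newcommand{\og}{\overline{\gamma}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{center}
{\Large Online Algorithms for Matching the Best Expert under Unbounded Quadratic Loss after Discarding a Few Rounds}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\small
We study prediction with experts' advice under the quadratic loss in a real Hilbert space $\mathbb{H}$, with no restriction on the size of the data. In round $t=1,\dots,T$ the player sees the predictions $\gamma_t^1,\dots,\gamma_t^N\in\mathbb{H}$ of $N\geq2$ experts, announces $\og_t\in\mathbb{H}$, and then learns the outcome $\omega_t\in\mathbb{H}$. The losses are $h_t=\|\omega_t-\og_t\|^2$ and $l_t^n=\|\omega_t-\gamma_t^n\|^2$; their square roots are called \emph{errors}. We write
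\[
L_T^n=\sum_{t\leq T}l_t^n,\qquad L_T^*=\min_nL_T^n,\qquad b_n=\max_{t\leq T}l_t^n,\qquad b^*=\min_nb_n,
\]
and $R_T=\sum_{t\leq T}h_t-L_T^*$ for the regret. The setting covers regression with drifting or heavy-tailed responses, as well as functional forecasts. In such applications the experts are often learning algorithms themselves, and some of them diverge.

If a bound $B^2$ on the losses is given, exponential weights have regret $O(B^2\ln N)$, and $O(B^2\ln(n+1))$ against the $n$-th expert of a countable pool \cite{cbl}. Korotin, V'yugin and Burnaev \cite{kvb} obtain $R_T=O(\max_nb_n\cdot\ln N)$ without knowing a bound. A single diverging expert makes this estimate vacuous. Clipping at the origin replaces $\max_nb_n$ by $\max_t\|\omega_t\|^2$ \cite{gerch,mayo}, which is of no use when the outcomes grow. Moulin et al.\ \cite{moulin} allow heavy-tailed outcomes, assuming bounded predictions and bounded second moments. Van Erven et al.\ \cite{robust} exclude a given number of outlier rounds from the regret; they need a bounded domain, and their bound scales with the player's largest remaining gradient. For linear experts, bounds involving the comparator's own largest loss are known \cite{mc}, and a suitably down-weighted loss of ridge regression equals the regularized loss of the best linear function \cite{zk}. This identity is the closest precedent we know for the guarantee below.

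One would like a guarantee that refers to the good expert only. For the regret this is impossible: if two experts predict $\pm a$ and the outcome is the value farther from $\og_1$, then $b^*=0$ and $R_1\geq a^2$. In this paper we show that the damage caused by unboundedness can always be confined to a few rounds, and we determine how many. Let $H_T^K$ be the player's total loss with its $K$ largest terms discarded. The expert's loss is always counted in full. Our results are as follows.
\begin{itemize}
\item For any $\eps>0$ the player can ensure, on \emph{every} sequence and at every time,
\[
H_T^K\leq L_T^*+\eps\qquad\text{with}\qquad K=O\big(\ln N+\ln\ln(3+b^*/\eps)\big).
\]
With $K=O(N)$ it can ensure $H_T^K\leq L_T^*$. The smaller of the two orders is optimal (Theorems \ref{finite} and \ref{lower}).
\item In a countable pool the player can match all experts at once in this sense. The price for expert $n$ is $\ln^2n$ rounds, up to powers of $\ln\ln n$, and the square is necessary (Theorem \ref{countable}). So the familiar passage from $\ln N$ to $\ln n$ by prior weights fails.
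\item If nothing is discarded, then among all symmetric monotone regret bounds in terms of the experts' sorted losses there is a smallest one, up to a constant factor, and one algorithm attains it (Theorem \ref{regret}). In particular, the maximum of $b_1,\dots,b_N$ in \cite{kvb} can be replaced by their median.
\end{itemize}
All constants in $O(\cdot)$ are absolute. They are large, and we have not tried to optimize them.

\begin{algorithm}[!htb]
\SetKwInOut{Input}{Parameters}
\Input{a centre rule; a radius $r_1$, equal to $0$ or to an integer power of $2$; non-decreasing positive integers $K_j$ for all $j\in\mathbb{Z}$ with $2^j>r_1$.}
$E\leftarrow\emptyset$; $\widetilde L^n\leftarrow0$ for all $n$\;
\For{$t=1,2,\dots$}{
 Receive $\gamma_t^1,\dots,\gamma_t^N$ and obtain a point $g_t$ from the centre rule\;
 $\widetilde\gamma_t^n\leftarrow$ projection of $\gamma_t^n$ onto the ball of radius $r_t$ around $g_t$\;
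 $\eta_t\leftarrow1/(8r_t^2)$; $w_t^n\leftarrow e^{-\eta_t\widetilde L^n}/\sum_{n'}e^{-\eta_t\widetilde L^{n'}}$ (uniform weights if $r_t=0$)\;
 Predict $\og_t\leftarrow\sum_nw_t^n\widetilde\gamma_t^n$; receive $\omega_t$; $e_t\leftarrow\|\omega_t-g_t\|$\;
 \eIf{$e_t\leq r_t$}{$\widetilde L^n\leftarrow\widetilde L^n+\|\omega_t-\widetilde\gamma_t^n\|^2$ for all $n$\;}{add $t$ to $E$ and update the centre rule\;}
 Call $j$ \emph{full} if $2^j>r_1$ and at least $K_j$ rounds $s\in E$ have $e_s>2^{j-1}$\;
 $r_{t+1}\leftarrow\max\big(\{r_1\}\cup\{2^j: j\text{ is full}\}\big)$\;
}
\caption{player's strategy for a finite pool.}
\label{alg1}
\end{algorithm}

Algorithm \ref{alg1} runs exponential weights with a decreasing learning rate, as in \cite{kvb}, inside a ball around a rough forecast $g_t$. Rounds whose outcome leaves the ball are set aside in $E$. The update of the radius is a version of the filter of \cite{robust}. We choose the centres so that the radius can grow only after \emph{every} expert has lost enough on $E$ to pay for the regret at the new radius.

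The basic centre rule is a \emph{vote} among balls of all sizes, in the manner of the weighted majority algorithm \cite{lw}. It keeps weights $v_{j,n}$, where $j$ runs over a set of integers. Their initial values $p_{j,n}>0$ have sum at most $1$. In round $t$, let $B_{j,n}$ be the closed ball of radius $2^j/4$ around $\gamma_t^n$, and let $F(x)$ be the total weight of the balls containing $x$. The vote outputs an expert's prediction $a_t$ with the largest value of $F$. When updated, it takes an expert's prediction $z_t$ nearest to $\omega_t$ and multiplies each $v_{j,n}$ by
\[
1+\tfrac12\big(\one[z_t\in B_{j,n}]-\one[a_t\in B_{j,n}]\big).
\]

\emph{Tuning A.} Given $\eps>0$, let $j_0$ be the largest integer with $8\cdot4^{j_0}\ln N\leq\eps$. Put $r_1=2^{j_0}$ and $g_t=a_t$. For $i\geq1$ put $p_{j_0+i,n}=1/(Ni(i+1))$ and $K_{j_0+i}=\lceil2^{12}\ln(2Ni(i+1))\rceil$.

\emph{Tuning B.} Put $r_1=0$ and $K_j=D$, the least power of $2$ with $D\geq2^{12}N$. The \emph{leader} is an expert whose largest error on the current set $E$ is minimal (this error is $0$ if $E=\emptyset$). Let $\rho_t$ be this error rounded up to an element of $\{0\}\cup\{D^i:i\in\mathbb{Z}\}$. It does not decrease, and a \emph{phase} is a maximal interval on which it has a constant value $\rho$. If $\rho=0$, then $g_t$ is the leader's prediction. In a phase with $\rho>0$ we start a new vote, with $p_{j,n}$ the uniform distribution on the pairs with $\rho/D^2<2^j\leq4\rho$. The centre $g_t$ is then the projection of $a_t$ onto the ball of radius $\rho$ around the leader's prediction.

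\begin{theorem}\label{finite}
In every game and for every $T$, Algorithm \ref{alg1} satisfies
\begin{itemize}
\item[(A)] $H_T^K\leq L_T^*+\eps$ with $K=O\big(\ln N+\ln\ln(3+b^*/\eps)\big)$ under tuning A;
\item[(B)] $H_T^K\leq L_T^*$ with $K=O(N)$ under tuning B.
\end{itemize}
\end{theorem}
\begin{proof}
Let $r=r_{T+1}$, and let $E$ and fullness refer to the end of round $T$. We begin with facts that hold for any centre rule and any parameters.

For $t\notin E$ the outcome lies in the ball, so $\|\omega_t-\widetilde\gamma_t^n\|^2\leq\min(l_t^n,4r_t^2)$. If $r_t=0$, these losses and $h_t$ vanish. Otherwise, the function $x\mapsto e^{-\eta_t\|x\|^2}$ is concave on $\|x\|^2\leq1/(2\eta_t)=4r_t^2$. By Jensen's inequality, $h_t$ is at most the increment in round $t$ of $G(\eta_t)$, where $G(\eta)=-\frac1\eta\ln\big(\frac1N\sum_ne^{-\eta\widetilde L^n}\big)$. By the power mean inequality $G$ is non-increasing in $\eta$, and $\eta_t$ is non-increasing in $t$. Hence the increments telescope, as in \cite[Lemma 2]{rooij}. Since $G(\eta)\leq\widetilde L^n+\eta^{-1}\ln N$, for every $n$ we get
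\begin{equation}\label{ordinary}
\sum_{t\notin E}h_t\leq\sum_{t\notin E}l_t^n+8r^2\ln N .
\end{equation}
For $t\in E$ we have $h_t\leq(e_t+r_t)^2\leq4e_t^2$. Let $E_j=\{t\in E:2^{j-1}<e_t\leq2^j\}$. This set is empty if $2^j\leq r_1$. Otherwise, once it has $K_j$ elements, the radius is at least $2^j$ and it receives no more. Together with the definition of $r$, this gives
\begin{equation}\label{bands}
|E_j|\leq K_j\ \text{ if }2^j>r_1,\qquad|\{t\in E:e_t>2^{j-1}\}|<K_j\ \text{ if }2^j>r .
\end{equation}

Next we analyse the vote. Fix $(j,n)$. Among the rounds in which the vote is updated, let $m$ have $\|\omega_t-a_t\|>2^j/2$, and let $k$ have $\|\omega_t-\gamma_t^n\|>2^j/8$. An update changes the total weight by $\frac12(F(z_t)-F(a_t))\leq0$; we only use that the total stays at most $2$. If $\|\omega_t-\gamma_t^n\|\leq2^j/8$, then also $\|\omega_t-z_t\|\leq2^j/8$, so $z_t\in B_{j,n}$ and $v_{j,n}$ does not decrease. If in addition $\|\omega_t-a_t\|>2^j/2$, then $a_t\notin B_{j,n}$ and $v_{j,n}$ is multiplied by $3/2$. In the other $k$ rounds the factor is at least $1/2$. Thus $p_{j,n}(3/2)^{m-k}2^{-k}\leq2$, which implies
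\begin{equation}\label{vote}
m\leq3k+3\ln(2/p_{j,n}).
\end{equation}

We turn to the two tunings. Suppose that no level is full. By \eqref{bands}, $|E|<K_{j_0+1}$ under tuning A, and $|E|<D$ under tuning B (let $j\to-\infty$). We discard $E$, and both claims follow from \eqref{ordinary}.

Suppose now that $r=2^J$ and $J$ is full. We will show that every expert satisfies
\begin{equation}\label{credit}
\sum_{t\in E}l_t^n\geq K_Jr^2/256 .
\end{equation}
Granting this, discard the rounds $t\in E$ with $e_t>2^{J-6}$. By \eqref{bands} there are at most $7K_{J+1}$ of them, and on the rest of $E$ the player loses at most $4K_J\sum_{j\leq J-6}4^j=K_Jr^2/768$. Both tunings have $K_J\geq2^{12}\ln N$, so the last term of \eqref{ordinary} is at most $K_Jr^2/512$. The sum of these two amounts is less than the right-hand side of \eqref{credit}. Therefore $H_T^{7K_{J+1}}\leq L_T^*$.

Under tuning A, apply \eqref{vote} with $j=J$. Since $m\geq K_J\geq2^{12}\ln(2/p_{J,n})$, every expert has at least $K_J/4$ rounds in $E$ with loss above $r^2/64$. This proves \eqref{credit}. It also shows that $b^*>4^J/64$. As $4^{j_0}>\eps/(32\ln N)$, we get $4^{J-j_0}<2^{11}(b^*/\eps)\ln N$. So $K_{J+1}=O(\ln N+\ln(J-j_0+2))$ has the order stated in (A).

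Under tuning B, suppose that \eqref{credit} fails for expert $n$. Then this expert has $k<D/4$ errors above $r/8$ on $E$, and all its errors on $E$ are below $\sqrt D\,r/16$. Hence $\rho_t<D^{3/2}r/16$ throughout. We count the rounds $t\in E$ with $e_t>r/2$. If $\rho_t\leq r/4$ in such a round, the leader's error exceeds $r/4$, and this expert cannot lead again while $\rho_t\leq r/4$. This accounts for at most $N$ rounds. There are at most two phases with $r/4<\rho<D^{3/2}r/16$, and $J$ is a level of the vote in each. In such a phase, for the same reason as before, the leader's error exceeds $\rho$ in at most $N$ rounds of $E$. In its other rounds of $E$ the outcome lies in the ball onto which $a_t$ is projected, so $\|\omega_t-a_t\|\geq e_t$, and \eqref{vote} applies with $2/p_{J,n}\leq D^2$. The total count is at most $3N+3k+12\ln D<D$. This contradicts the fullness of $J$ and proves (B).
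\end{proof}

In particular, on the retained rounds the regret against any expert $n$ is at most $Kb_n+\eps$, whatever the other experts do. Since $\og_t$ is a convex combination of the $\gamma_t^n$, we also have $R_T\leq K\max_nb_n+\eps$. The next theorem shows that, over the games with $b^*\leq\Lambda\eps$, the optimal number of discarded rounds is $\Theta(\min\{N,\ \ln N+\ln\ln\Lambda\})$.

\begin{theorem}\label{lower}
Let $\mathbb{H}=\mathbb{R}$, $\eps>0$ and $\Lambda\geq9$. If a strategy ensures $H_T^K\leq L_T^*+\eps$ in all games with $b^*\leq\Lambda\eps$, then
\[
K\geq\max\big\{\lfloor\log_2N\rfloor,\ \min\{N-1,\lfloor\log_2\log_9\Lambda\rfloor\}\big\}.
\]
\end{theorem}
\begin{proof}
Rescale so that $\eps=1$. In a \emph{round of size} $i\geq1$, every expert predicts $0$ or $3^i$, and the outcome is the one of these two values that is farther from $\og_t$. Then $h_t\geq9^i/4>1$. By repeatedly splitting in half the experts that have been exact so far, nature can play $\lfloor\log_2N\rfloor$ rounds of size $1$ and keep $L_T^*=0$. This gives the first bound.

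For the second we prove a claim by induction on $k$. \emph{Let $s\geq0$ be an integer and $V$ a set of $k+1$ experts. From any position, nature can play rounds of distinct integer sizes in $(s,s+2^k)$ so that, for some $n\in V$ and some integer $i\in[s,s+2^k)$, at least $k$ of these rounds have size above $i$, and $n$ is exact in all those of size above $i$.}

For $k=0$ no rounds are needed. For $k\geq1$, first apply the claim to $k-1$, $s$ and any $k$ experts of $V$, obtaining $n$ and $i$. Then play a round of size $s+2^k-1>i$ in which $n$ alone predicts the non-zero value. If $n$ is exact, the pair $(n,i)$ works. If not, all other experts are exact in this round. In that case apply the claim to $k-1$, $s'=s+2^{k-1}-1$ and $V\setminus\{n\}$, obtaining $n'$ and $i'\in[s',s+2^k-1)$. The rounds of the first part have size at most $s'\leq i'$, and the middle round has size above $i'$. So $(n',i')$ works, and all sizes are distinct.

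Take $s=0$ and $k=\min\{N-1,\lfloor\log_2\log_9\Lambda\rfloor\}$. Then $b^*\leq9^i\leq\Lambda$ and $L_T^n+1\leq\sum_{m=0}^i9^m<9^{i+1}/8$. The player has $k$ losses of at least $9^{i+1}/4$, and must discard all of them.
\end{proof}

Now let the pool be countable, $n=1,2,\dots$. A single radius no longer suffices, because different experts need different values of $K$, and hence different radii. Put
\[
f(m)=\frac1{6(m+2)\ln^2(m+2)},\qquad q_j=f(|j|),\qquad p_{j,n}=\frac{q_j}{n(n+1)}\qquad(j\in\mathbb{Z}).
\]
Then $\sum_{m\geq0}f(m)\leq1/2$ and $\sum_jq_j\leq1$. Extrema over experts need not be attained, so in the vote we now take $z_t=\omega_t$ and any $a_t\in\mathbb{H}$ with $F(a_t)\geq\sup_{\mathbb{H}}F-2^{-t}$. The total weight of the vote stays at most $2$, so \eqref{vote} remains valid. For $j\in\mathbb{Z}$ and $r>0$ define a learning rate and a confidence by
\[
\eta_j=2^{-8}4^{-j},\qquad\lambda_j(r)=\min\{1,\max\{0,2-r/2^j\}\}.
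\]

\begin{algorithm}[!htb]
$w_{j,n}\leftarrow p_{j,n}$ and $m_j\leftarrow0$ for all $j\in\mathbb{Z}$, $n\geq1$\;
\For{$t=1,2,\dots$}{
 Receive $\gamma_t^1,\gamma_t^2,\dots$ and obtain $a_t$ from the vote\;
 $x_{j,n}\leftarrow$ projection of $\gamma_t^n-a_t$ onto the ball of radius $2^j$ around $0$\;
 $V_t(r)\leftarrow\min_{\|u\|\leq r}\sum_{j,n}\lambda_j(r)\eta_jw_{j,n}\|x_{j,n}-u\|^2$ for $r>0$\;
 $\delta_t(r)\leftarrow\max\{q_jf(m_j):2^{j+1}\leq r\}$ for $r>0$\;
 $r_t\leftarrow$ least $r\geq2^{-t}$ with $V_t(r)\leq\delta_t(r)^2$; $u_t\leftarrow$ the minimizer in $V_t(r_t)$\;
 Predict $\og_t\leftarrow a_t+u_t$; receive $\omega_t$; $y_t\leftarrow\omega_t-a_t$; update the vote\;
 \For{all $j$ with $2^j\geq\|y_t\|$ and all $n$}{
  $\xi_{j,n}\leftarrow\lambda_j(r_t)\eta_j\big(2\langle y_t-u_t,x_{j,n}-u_t\rangle-\frac12\|x_{j,n}-u_t\|^2\big)$\;
  $w_{j,n}\leftarrow w_{j,n}(1+\xi_{j,n})$\;}
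 $m_j\leftarrow m_j+1$ for all $j$ with $2^j<\|y_t\|$\;
}
\caption{player's strategy for a countable pool.}
\label{alg2}
\end{algorithm}

Algorithm \ref{alg2} keeps a copy of each expert at each scale. It uses the multiplicative update of \cite{cms} with confidences \cite{bm}, applied to a linearized loss as in \cite{wint}. The new ingredient is the choice of $r_t$. Small scales are switched off only when the remaining copies disagree. If the outcome is then close to $a_t$, the disagreement lowers the total weight, so this cannot happen often. We make no claim about the computational cost of this strategy.

\begin{theorem}\label{countable}
(a) In every game, for all $T$, $n$ and $\eps>0$, Algorithm \ref{alg2} satisfies $H_T^K\leq L_T^n+\eps$ with
\[
K=O\big(\nu^2\tau^2\ln^{12}(2\nu\tau)\big),\qquad\nu=\ln(n+2),\quad\tau=\ln(3+b_n+1/\eps).
\]
(b) Suppose that a strategy ensures $H_T^{K(n)}\leq L_T^n+1$ for all $T$ and $n$, in all games with experts' predictions and outcomes in $[-1,1]$. Then, for some $c>0$ depending only on $K(1)$ and all large $N$,
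\[
\max_{n\leq N}K(n)\geq c\,(\ln N/\ln\ln N)^2 .
\]
\end{theorem}
\begin{proof}
(a) We show by induction that the weights are positive and that their sum $W$ is at most $3/2$. Assume this at the start of round $t$, and put $\alpha_{j,n}(r)=\lambda_j(r)\eta_jw_{j,n}$. Only the levels with $2^j>r/2$ contribute. So the series $\sum\alpha_{j,n}>0$, $\sum\alpha_{j,n}x_{j,n}$ and $\sum\alpha_{j,n}\|x_{j,n}\|^2$ converge absolutely and are continuous in $r$. The minimizer in $V_t(r)$ is the projection of the weighted mean of the $x_{j,n}$ onto the ball, so $V_t$ is continuous. Taking $u=0$ gives $V_t(r)\leq2^{-8}\sum_{j:2^j>r/2}\sum_nw_{j,n}\to0$ as $r\to\infty$. The function $\delta_t$ is positive, non-decreasing and right-continuous. Hence $r_t$ exists. Below, $\lambda_j$ and $\alpha_{j,n}$ are evaluated at $r_t$.

Consider an updated pair $(j,n)$ with $\lambda_j>0$, and put $d_{j,n}=\|x_{j,n}-u_t\|$. Since $\|u_t\|\leq r_t<2^{j+1}$, both $d_{j,n}$ and $\|y_t-u_t\|$ are at most $3\cdot2^j$. Thus $|\xi_{j,n}|\leq7.5\cdot2^j\lambda_j\eta_jd_{j,n}$. It follows that $|\xi_{j,n}|<1/2$, so the weight stays positive, and that $\xi_{j,n}^2\leq\lambda_j\eta_jd_{j,n}^2/4$. From $\ln(1+\xi)\geq\xi-\xi^2$ and $h_t=\|y_t-u_t\|^2$ we obtain
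\begin{equation}\label{prod}
\ln(1+\xi_{j,n})\geq\lambda_j\eta_j\big(h_t-\|y_t-x_{j,n}\|^2+d_{j,n}^2/4\big).
\end{equation}

Call round $t$ \emph{quiet} if $\|y_t\|\leq r_t/2$. In a quiet round all pairs with $\lambda_j>0$ are updated, and $W$ changes by
\[
2\Big\langle y_t-u_t,\sum\alpha_{j,n}(x_{j,n}-u_t)\Big\rangle-V_t(r_t)/2\leq-V_t(r_t)/2 .
\]
Here we used the first-order optimality of $u_t$ in a ball that contains $y_t$. In any other round, by the Cauchy--Schwarz inequality, $W$ grows by at most
\[
6\sum\alpha_{j,n}2^jd_{j,n}\leq6\sqrt{2^{-8}W\cdot V_t(r_t)}\leq\delta_t(r_t).
\]
The last quantity equals $q_jf(m_j)$ for some $j$ with $2^j\leq r_t/2<\|y_t\|$, and this counter $m_j$ is then increased. So each term $q_jf(m)$ is spent at most once, and the total growth of $W$ is at most $1/2$. This completes the induction. It also shows that
\begin{equation}\label{quiet}
\sum_{t\text{ quiet}}V_t(r_t)\leq3 .
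\end{equation}

Fix $T$, $n$ and $\eps$. Put $\kappa_j=\ln(2/p_{j,n})=O(\nu+\ln(|j|+2))$, and let $k_j$ be the number of errors of expert $n$ above $2^j/8$. Let $J_0$ be the largest non-positive integer with $2^84^{J_0}\kappa_{J_0}\leq\eps$. Let $J$ be the least $j\geq J_0$ with $k_j<2^{19}\kappa_{j+1}$. Since $k_j=0$ when $4^j\geq64b_n$, we have $|J|=O(\tau+\ln\nu)$. Let $m$ be the number of rounds with $\|y_t\|>2^{J-1}$; this is the final value of $m_{J-1}$. By \eqref{vote}, $m\leq3k_J+3\kappa_J=O(\kappa_J)$.

Put $\mu_t=\lambda_J(r_t)\one[\|y_t\|\leq2^J]$, and let $\widetilde l_t$ and $d_t$ be the values of $\|y_t-x_{J,n}\|^2$ and $d_{J,n}$ in round $t$. Summing \eqref{prod} and using $w_{J,n}\leq2$ gives
\[
\sum_t\mu_t\big(h_t-\widetilde l_t+d_t^2/4\big)\leq2^84^J\kappa_J .
\]
If $\mu_t>0$, then $\widetilde l_t\leq l_t^n$, because $y_t$ lies in the ball of radius $2^J$. Moreover, $\widetilde l_t\leq(\sqrt{h_t}+d_t)^2\leq5(h_t+d_t^2/4)$. Hence, for any set $S$ of rounds,
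\[
\sum_{t\notin S}\mu_th_t\leq L_T^n-\frac15\sum_{t\in S}l_t^n+2^84^J\kappa_J .
\]
If $J=J_0$, take $S=\emptyset$. If $J>J_0$, then $k_{J-1}\geq2^{19}\kappa_J$, and we let $S$ consist of $\lceil2^{19}\kappa_J\rceil$ rounds with $l_t^n>2^{-8}4^J$. In both cases the right-hand side is at most $L_T^n+\eps$. It therefore suffices to discard $S$ and the rounds with $\mu_t<1$.

Of the rounds with $\mu_t<1$, at most $m$ have $\|y_t\|>2^{J-1}$. The others have $r_t>2^J$ and are quiet. At most $|J|$ of these have $r_t=2^{-t}$. In each remaining one, all $r$ slightly below $r_t$ satisfy $V_t(r)>\delta_t(r)^2\geq(q_{J-1}f(m))^2$. By continuity, $V_t(r_t)\geq(q_{J-1}f(m))^2$. By \eqref{quiet}, we discard at most
\[
|S|+m+|J|+3\,(q_{J-1}f(m))^{-2}
\]
rounds in all. With $\ell=\ln(2\nu\tau)$ we have $|J|=O(\tau\ell)$ and $|S|+m=O(\nu\ell)$. So $1/q_{J-1}=O(\tau\ell^3)$ and $1/f(m)=O(\nu\ell^3)$, which proves (a).

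(b) We may assume $\og_t\in[-1,1]$, since clipping does not increase any loss. Then $h_t\leq4$, so the regret against expert $1$ never exceeds $A=4K(1)+1$. Take $T=\lfloor c'(\ln N/\ln\ln N)^2\rfloor$ and $d=\sqrt{(16A+8)/T}$. If $c'>0$ is small enough in terms of $A$, then for large $N$ we have $d\leq1$ and $1+(T+1)^{2Td}\leq N$. So we can assign to experts among $2,\dots,N$ all sequences in $\{d,-1\}^T$ with at most $2Td$ entries equal to $-1$. Expert $1$ and all unassigned experts predict $0$.

Draw the outcomes independently, equal to $-1$ with probability $d/(1+d)$ and to $d$ otherwise. They have mean zero, so
\[
\mathbb{E}\sum_t\og_t^{\,2}=\mathbb{E}\sum_t(h_t-l_t^1)\leq A .
\]
Let $K=\max_{n\leq N}K(n)$. By Markov's inequality, with probability at least $1/2$ one of the first $N$ experts has zero loss, and then $H_T^K\leq1$. Every round with $|\og_t|\leq d/2$ has $h_t\geq d^2/4$, so on this event there are at most $K+4/d^2$ such rounds. Therefore $A\geq\frac12\cdot\frac{d^2}4(T-K-4/d^2)$. This says that $T-K\leq(8A+4)/d^2=T/2$, which proves (b).
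\end{proof}

Finally, we return to the ordinary regret of a finite pool. Let $l^n_{[1]}\geq l^n_{[2]}\geq\dots$ be the losses of expert $n$ in non-increasing order, continued by zeros. For $i,k\geq1$, let $Q_{i,k}$ be the least $\theta$ such that more than $N/2^i$ experts have $l^n_{[k]}\leq\theta$. It is non-increasing in both indices. Define
\[
\theta_m=\min_{i+k=m+1}Q_{i,k},\qquad M=\lfloor\log_2N\rfloor,\qquad\Phi(l)=\theta_1+\dots+\theta_M .
\]
We have $\theta_1\geq\theta_2\geq\dots$, and $\theta_1$ is the upper median of $b_1,\dots,b_N$. One can read $\theta_m$ as the price of the $m$-th bit of the best expert's index.

\emph{Tuning C.} Put $r_1=0$ and $K_j=M$. For all $j\in\mathbb{Z}$ the centre rule keeps weights $v_{j,n}$, initially $1$. An update halves $v_{j,n}$ if the error of expert $n$ exceeds $2^j$. A set of experts is a \emph{$j$-majority} if it carries more than half of $\sum_nv_{j,n}$. Let $\sigma(x)$ be the largest $2^j$ such that the experts predicting within $2^{j+1}$ of $x$ are not a $j$-majority, or $0$ if there is none. The centre $g_t$ is an expert's prediction with the least $\sigma$. This choice follows the idea of Lepski's method \cite{lepski}. Charging each error to progress at the corresponding scale is known from realizable problems \cite{lls,dmm}.

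\begin{theorem}\label{regret}
(a) Under tuning C, Algorithm \ref{alg1} satisfies $R_T=O(\Phi(l))$ in every game.

(b) Let $u=(u^n_{[k]})$ be any array of $N$ non-increasing non-negative sequences. For every strategy, even one that knows $u$, there is a game on $\mathbb{R}$ with $T\leq M$ in which $R_T\geq\Phi(u)/12$ and, after renumbering the experts, $l^n_{[k]}\leq u^n_{[k]}$ for all $n,k$.
\end{theorem}
\begin{proof}
(a) Say that level $j$ \emph{fails} in round $t\in E$ if the experts with error at most $2^j$ are not a $j$-majority before the update. Let $s_t$ be the largest $2^j$ over the failing levels, or $0$ if there is none. Let $z_t$ be an expert's prediction nearest to $\omega_t$. Any expert within $2^j$ of $\omega_t$ is within $2^{j+1}$ of $z_t$. Hence $\sigma(g_t)\leq\sigma(z_t)\leq s_t$. Two $j$-majorities intersect, so $e_t\leq3\cdot2^j$ whenever $2^j>s_t$. Thus $e_t\leq6s_t$.

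We claim that if $4^j\geq\theta_m$, then level $j$ fails at most $5(m-1)$ times. For $m=1$, more than half of the experts never err by more than $2^j$. They keep weight $1$ and always form a $j$-majority. For $m\geq2$, let $\theta_m=Q_{i,k}$ with $i+k=m+1$. More than $N/2^i$ experts have their weight halved at most $k-1$ times, so $\sum_nv_{j,n}$ stays above $N2^{-m}$. This sum starts at $N$, and each failure multiplies it by at most $3/4$. So there are at most $m/\log_2(4/3)\leq5(m-1)$ failures.

Let $S\subset E$ have at most $M$ elements. By the claim, at most $5\,|\{m\leq M:\theta_m>4^j\}|$ rounds of $S$ have $s_t=2^j$. Therefore
\begin{equation}\label{top}
\sum_{t\in S}e_t^2\leq180\sum_{m\leq M}\ \sum_{j:\,4^j<\theta_m}4^j\leq240\,\Phi(l).
\end{equation}
Let $r=r_{T+1}$. If $r>0$, then $M$ rounds of $E$ have $e_t>r/2$, so $Mr^2\leq960\,\Phi(l)$; this is also true if $r=0$. By \eqref{bands}, fewer than $M$ rounds of $E$ have $e_t>r$, and \eqref{top} applies to them. On the rest of $E$, the sum of $e_t^2$ is at most $\frac43Mr^2$, again by \eqref{bands}. Now \eqref{ordinary} gives $R_T\leq8r^2\ln N+4\sum_{t\in E}e_t^2=O(\Phi(l))$.

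(b) Given $T\leq M$ and $c_1\geq\dots\geq c_T\geq0$, put $c_m=0$ for $m>T$ and consider the following game. All experts start alive. In round $i$, half of those alive (rounded down) predict $\sqrt{c_i}$, and all other experts predict $0$. Nature picks the side whose value is farther from $\og_i$, and the living experts of the other side die. After round $i$ at least $\lfloor N/2^i\rfloor\geq1$ experts are alive. So $L_T^*=0$ and $R_T\geq\frac14\sum_ic_i$. An expert that dies in round $i$ has $k$-th largest loss at most $c_{i+k-1}$.

Call row $n$ of $u$ \emph{$i$-large} if $u^n_{[k]}\geq c_{i+k-1}$ for all $k$. Suppose that for each $i\leq T$ at most $N/2^i$ rows are not $i$-large. Then there are at least as many $i$-large rows as deaths in rounds $1,\dots,i$. So we can give distinct rows to the experts in order of death, an $i$-large row for each death in round $i$. The survivors take the remaining rows. This is the required renumbering.

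The supposition holds for $T=1$ and $c_1=\theta_1$, by the definition of $Q_{1,1}$. It also holds for $T=M$ and $c_m=\theta_{2m}$, $m\leq M$. Indeed, then
\[
c_{i+k-1}\leq\theta_{2i+2k-2}\leq Q_{2i+k-1,k}\leq Q_{i+k,k},
\]
so at most $N/2^{i+k}$ rows violate the condition at a given $k$, and these numbers sum to $N/2^i$. Since $\Phi(u)\leq\theta_1+2\sum_{m\leq M}\theta_{2m}$, one of the two games has $R_T\geq\Phi(u)/12$.
\end{proof}

By part (b), any valid regret bound that does not depend on $T$, is non-decreasing in the numbers $l^n_{[k]}$ and treats the experts symmetrically is at least $\Phi/12$ at every point. Part (a) contains the bound of \cite{kvb} up to a constant, since $\Phi\leq\theta_1\log_2N$. It also yields the bound $O(\max_t\|\omega_t\|^2\ln N)$ obtained by clipping, if we add $N+1$ experts that always predict $0$.

No strategy has the guarantees of both Theorem \ref{finite} and Theorem \ref{regret}. To see this, let two experts predict $0$ and a third predict $a^t$, and let the third be exact before round $t$. The outcome $\omega_t=0$ would give $\Phi\leq a^{2t-2}$ and, for $a\geq2$, $L_t^*\leq2a^{2t-2}$. So a strategy with regret at most $C\Phi$ must predict $\og_t\leq a^t/2$ whenever $a^2\geq4(C+2)$. If the third expert stays exact, such a strategy loses at least $a^{2t}/4$ in every round, although $L_T^*=0$.

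\end{document}
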